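# THE BEST GUARANTEED RATE FOR WEIGHTED STOCHASTIC APPROXIMATION IN THE DISCRIMINATION PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A test observation taken at level $x\in R$ has distribution function $F(\cdot\mid x)$, mean $M(x)$ and variance $\sigma^2(x)$. Control observations $Z_1,Z_2,\cdots$ are drawn independently from a distribution $G$ with mean $\alpha$ and variance $\gamma^2\in(0,\infty)$. None of these quantities is known. There is a point $\theta$ with $[M(x)-\alpha](x-\theta)>0$ for $x\ne\theta$, and the discrimination problem is to locate it. In a bioassay, $\theta$ is the dose of a test drug that matches a standard.

Hamilton [8] proposed recursions of the form
$$X_{n+1}=X_n-a_n(Y_n-\hat Z_n),\qquad \hat Z_n=\sum_{i=1}^{b_n}W_{ni}Z_i. \tag{1.1}$$
Here $Y_n$ is a test observation at $X_n$, $b_n$ controls have been taken by step $n$, and the weights $W_{ni}\ge0$ sum to one. He analyzed two choices. Process I averages the controls taken at the current step, and Process II averages all controls taken so far. With $\alpha$ in place of $\hat Z_n$, (1.1) is the Robbins–Monro process [14].

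Under conditions of the type introduced by Blum [2], listed in Section 2, Hamilton proved that Process II converges almost surely and in mean square if $\sum a_n=\infty$, $\sum a_n^2<\infty$ and
$$\sum a_nb_n^{-1/2}<\infty. \tag{1.2}$$
He also found that Process I can have a smaller asymptotic variance than Process II, by a constant factor, although it steps toward a poorer estimate of $\alpha$.

This paper determines how far (1.2) can be weakened, and how much a poorer estimate of $\alpha$ can help under those same conditions. Help is measured by
$$p_n(\zeta)=\Pr\{\sup_{k\ge n}|X_k-\theta|>\zeta\},$$
the probability that the process has not settled by step $n$. A positive sequence $\rho_n\to0$ is a *guaranteed rate* if $p_n(\zeta)=O(\rho_n)$ for every $\zeta>0$ and every $(M,F,G)$ satisfying the conditions. The implied constant may depend on $\zeta$ and on $(M,F,G)$. The *guaranteed exponent* is the supremum of the $\rho\ge0$ for which $p_n(\zeta)=O(n^{-\rho})$ in the same sense.

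The results are as follows. Gains and weights are always non-random, and $t_n=a_1+\cdots+a_n$.

**(a)** Let $\sum a_n=\infty$, $\sum a_n^2<\infty$ and $b_n\to\infty$. Then Process II converges almost surely, however slowly $b_n$ grows. It converges in mean square for every $(M,F,G)$ if and only if
$$\sum a_nt_n/b_n<\infty. \tag{1.3}$$
When (1.3) fails, no other weights restore this property. Process II has a guaranteed rate if and only if (1.3) *fails*. Process I and the Robbins–Monro process with known $\alpha$ have no guaranteed rate at all.

**(b)** Over all positive gains, all sequences $\{b_n\}$ and all non-negative weights, the largest guaranteed exponent is exactly $1/5$. One explicit example limits every process. The value is attained with $a_n=n^{-3/5}$ and $O(n^{2/5}\log n)$ controls, of which only the latest batch is used.

**(c)** Let $a_n\sim K_0n^{-\Psi}$, $\frac12<\Psi\le1$, and $b_n\sim K_5n^\lambda$, $\lambda>0$. The guaranteed exponent of Process II is found exactly in terms of the persistence exponent of a stationary Gaussian process. For $\Psi<1$ it is maximized at $\lambda=1-\Psi$, which is half the threshold imposed by (1.2). Its maximum over $\Psi$ and $\lambda$ lies between $1/15$ and $1/9$.

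Thus replacing $\alpha$ by a sufficiently poor estimate turns arbitrarily slow settling into settling at a polynomial rate. The reason is that the conditions allow $M(x)$ to return toward $\alpha$ for large $|x|$, as a bell-shaped response curve may. A process which knows $\alpha$ can be stranded there. An error $\hat Z_n-\alpha$ which tends to zero slowly enough sweeps the process across the line, yet eventually becomes too small to dislodge it from $\theta$.

*Comment.* The comparisons of rates depend on allowing such non-monotone $M$. They concern settling within a fixed distance of $\theta$, not asymptotic variance. The bound $1/5$ is for the family (1.1); it is not asserted for truncated procedures, such as those of Chen [3], or for data-dependent gains.

The usual convergence theorems for biased observations require the weighted bias to be summable (Dvoretzky [5], Venter [17], Karandikar and Vidyasagar [10]), or assume bounded iterates (Kushner and Clark [11]). Neither type gives (a). Kamal [9] bounds the probability of failing to converge from within a domain of attraction. The closest result on $p_n$ is that of Li, Luo and Zhang [12], who obtain under their stability assumptions a sharp polynomial exponent for all-future exit probabilities with finite-variance noise. The term $2\Psi-1$ in Theorem 5.1 reflects the same effect of one large test error. The additional difficulty here is the return from a region of negligible drift. That noise can help a recursion to explore is familiar from annealing (Gelfand and Mitter [6]). The methods used below draw on persistence theory, surveyed by Aurzada and Simon [1].

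Section 2 contains notation and a pathwise lemma. Sections 3 and 4 establish (a) and (b), and Sections 5 and 6 establish (c).

## 2. Preliminaries.

A *model* is a triple $(M,F,G)$ as in Section 1 which satisfies the following conditions, numbered as in [8].

**F 1.** $\sup_x\sigma^2(x)\le\sigma^2<\infty$.

**M 1.** $M$ is Borel measurable and $|M(x)-\alpha|\le K_1+K_2|x-\theta|$ for all $x$, with some constants $K_1,K_2$.

**M 2.** $|M(x)-\alpha|$ is bounded away from zero on each compact set not containing $\theta$.

A *process* is a recursion (1.1) specified by a starting value $X_1$, positive gains $a_n$, non-decreasing positive integers $b_n$, and weights $W_{ni}$, all non-random. Put $W_{ni}=0$ for $i>b_n$. In Process I, $\{b_n\}$ is strictly increasing and the weights are uniform on $b_{n-1}<i\le b_n$, with $b_0=0$. In Process II they are uniform on $1\le i\le b_n$. The next condition is assumed only where stated.

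**A 1.** $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

Let $\mathscr F_n$ be generated by the observations made before step $n$, and $\mathscr G_n$ by these together with all the controls. Given $\mathscr G_n$, the distribution of $Y_n$ is $F(\cdot\mid X_n)$.

In the proofs take $\theta=\alpha=0$. The letter $K$ denotes a positive constant which may change from line to line and may depend on the model, the process and $\zeta$. Define
$$w_i(n)=\sum_{k<n}a_kW_{ki},\qquad s_n^2=\sum_iw_i(n)^2,\qquad r_n=\sum_{k\ge n}a_k^2,\qquad \varepsilon_k=M(X_k)-Y_k,$$
$$S_n=\sum_{k<n}a_k\hat Z_k=\sum_iw_i(n)Z_i,\qquad T_n=\sum_{k<n}a_k\varepsilon_k,\qquad D_n=S_n+T_n .$$
Then
$$X_n=X_1+D_n-\sum_{k<n}a_kM(X_k). \tag{2.1}$$
Both $w_i(n)$ and $s_n$ are non-decreasing in $n$, and $0<s_2\le s_n\le\sum_iw_i(n)\le t_n$ for $n\ge2$. Write $s_\infty=\lim s_n$. Doob's inequality gives
$$E\{\sup_{k\ge m}(T_k-T_m)^2\mid\mathscr G_m\}\le4\sigma^2r_m. \tag{2.2}$$

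By Harris's inequality, non-decreasing functions of independent variables are non-negatively correlated. In particular the variables $a_k\hat Z_k$ are associated. Newman and Wright ([13], Theorem 2) show that, for associated variables with mean zero, the second moment of the largest partial sum is at most the variance of the last. Applying this with both signs,
$$E\max_{m\le k\le n}(S_k-S_m)^2\le2\gamma^2\sum_i[w_i(n)-w_i(m)]^2\le2\gamma^2(s_n^2-s_m^2). \tag{2.3}$$
The same bound holds if one control is replaced by zero.

The following lemma is a pathwise form of the arguments of [2] and [5]. Given $\zeta>0$, let $c=\inf\{|M(x)|:\zeta/2\le|x|\le\zeta\}>0$, and let $\Gamma_m$ be the event that
$$|D_l-D_k|\le\zeta/4+c\sum_{j=k}^{l-1}a_j\qquad\text{for all } l\ge k\ge m .$$

**LEMMA 2.1.** *Suppose $a_n\to0$. For each model and each $\zeta>0$ there is a non-random $n_0$ with the following properties.*

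(i) *$EX_{n_0}^2<\infty$, and $|X_n|\le|X_{n_0}|+1+2\max_{k\le n}|D_k|$ for $n\ge n_0$.*

(ii) *Let $n\ge m\ge n_0$. On $\Gamma_m$, if $\sup_{k\ge n}X_k>\zeta$, then $X_k>\zeta/2$ for all $m\le k\le n$. The same holds for $-X_k$.*

**PROOF.** Choose $n_0$ so that $a_kK_2\le1$, $a_kK_1\le\min(1,\zeta/2)$ and $ca_k\le\zeta/4$ for $k\ge n_0$. By M 1, for these $k$,
$$x-a_kM(x)\le a_kK_1\quad(x\le0),\qquad x-a_kM(x)\le x\quad(x>0). \tag{2.4}$$
Each $X_n$ is square integrable by F 1 and M 1. If $j$ is the last index in $[n_0,n)$ with $X_j\le0$, then $X_n\le1+D_n-D_j$. If there is no such index, $X_n\le X_{n_0}+D_n-D_{n_0}$. These bounds and their reflections prove (i).

For (ii), suppose that $X_j\le\zeta/2$ for some $j\in[m,n]$. Let $l$ be the first index after $j$ with $X_l>\zeta$, and let $i$ be the last index before $l$ with $X_i\le\zeta/2$. Then $M(X_k)\ge c$ for $i<k<l$. By (2.4), on $\Gamma_m$,
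$$X_l\le\zeta/2+D_l-D_i-c\sum_{i<k<l}a_k\le3\zeta/4+ca_i\le\zeta,$$
a contradiction. ∎

If $\sum a_n^2<\infty$, part (i), (2.2) and (2.3) give
$$EX_n^2\le Ks_n^2,\qquad n\ge2. \tag{2.5}$$

## 3. Consistency and the existence of a guaranteed rate.

**THEOREM 3.1.** *Consider any process satisfying* A 1.

(i) *If $s_\infty<\infty$, then $X_n\to\theta$ almost surely and in mean square in every model, and there is no guaranteed rate. These conclusions hold in particular for Process* I, *and also for the Robbins–Monro process with known $\alpha$.*

(ii) *If $s_\infty=\infty$, then in any model with bounded $M$ the distribution $G$ can be replaced by one with the same mean and variance one for which $\limsup E(X_n-\theta)^2=\infty$.*

**PROOF.** (i) For Process I, $s_\infty^2\le\sum a_n^2$. For known $\alpha$, put $S_n=0$ in what follows.

By (2.2) and (2.3), $D_n$ converges almost surely and $E\sup D_n^2<\infty$. Hence almost surely $\Gamma_m$ occurs for all large $m$, and $E\sup X_n^2<\infty$ by Lemma 2.1(i). If $\limsup X_n>\zeta$, Lemma 2.1(ii) shows that the bounded sequence $X_k$ eventually stays above $\zeta/2$. Then M 2 gives $\sum a_kM(X_k)=\infty$, contrary to (2.1). By symmetry $X_n\to0$ almost surely, and by domination in mean square.

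Now let $\rho_n\to0$ be given. Take $\theta=X_1$, and let the controls and test errors be independent standard normal variables. The law of $J=\inf_{k\ge2}D_k$ does not depend on $M$. It is unbounded above, because $J$ is the sum of $a_1\varepsilon_1$ and an independent finite variable. Choose increasing $N_j\ge2$ with
$$\rho_{N_j}\le j^{-1}\Pr\{J>j+1\}.$$
Choose $M$ odd, bounded, continuous and positive on $(0,\infty)$, with $M(x)\le1/t_{N_j}$ for $x\ge j$, $j=1,2,\cdots$. On $\{J>j+1\}$, induction in (2.1) gives $X_k>j$ for $2\le k\le N_j$. Thus $p_{N_j}(1)\ge j\rho_{N_j}$, and $\{\rho_n\}$ is not a guaranteed rate.

(ii) By (2.1), $E(X_n\mid Z_1,Z_2,\cdots)$ differs from $S_n$ by at most $h_n=|X_1|+t_n\sup|M|$. Choose $n_j$ with $s_{n_j}^2\ge4^j$. Then choose increasing $z_j$ so that, with $n=n_j$,
$$z_j\ge2b_n,\qquad t_nz_j^{1/2}+h_n\le w_i(n)z_j/2\quad\text{whenever }w_i(n)>0 .$$
Let $G$ be symmetric, with mass $2^{-j}z_j^{-2}$ on $\{\pm z_j\}$ for $j\ge1$ and the remaining mass at zero. Its variance is one.

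Fix $j$ and put $n=n_j$. For each $i$ with $w_i(n)>0$, consider the event that $|Z_i|=z_j$ and $|Z_l|<z_j^{1/2}$ for all other $l\le b_n$. These events are disjoint. By Chebyshev's inequality each has probability at least $2^{-j-1}z_j^{-2}$. On the $i$th event the conditional mean of $X_n$ has absolute value at least $w_i(n)z_j/2$. Therefore $EX_n^2\ge2^{-j-3}s_n^2\ge2^{j-3}$. ∎

**THEOREM 3.2.** *Suppose* A 1 *and $b_n\to\infty$. Then Process* II *converges almost surely to $\theta$ in every model. Moreover the following are equivalent.*

(i) *$\sum a_nt_n/b_n<\infty$.*

(ii) *Process* II *converges in mean square in every model.*

(iii) *Some process with the same $\{a_n\}$ and $\{b_n\}$ converges in mean square in every model.*

(iv) *Process* II *has no guaranteed rate.*

**PROOF.** Let $\Lambda_n=\sum_{k\le n}a_kt_k/b_k$. For Process II,
$$s_{n+1}^2=\sum_{k,l\le n}\frac{a_ka_l}{\max(b_k,b_l)},\qquad\text{so that}\qquad\Lambda_n\le s_{n+1}^2\le2\Lambda_n. \tag{3.1}$$
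By Theorem 3.1, (i) implies (ii) and (iv). Clearly (ii) implies (iii).

Assume (iii), and mark the quantities of that process by a prime. Theorem 3.1(ii) gives $s'_\infty<\infty$. Since $t_k\le\sum_{i\le b_k}w_i'(n+1)$ for $k\le n$,
$$\Lambda_n\le\sum_iw_i'(n+1)\sum_{k\le n,\ b_k\ge i}\frac{a_k}{b_k}=\sum_iw_i'(n+1)w_i(n+1)\le s_\infty'(2\Lambda_n)^{1/2}.$$
This proves (i).

It remains to construct a guaranteed rate when (i) fails, which also proves almost sure convergence in that case. Now $s_n\to\infty$, and $w_i(n)$ is non-increasing in $i$. For fixed $I$,
$$w_1(n)\le w_I(n)+\sum_{k:\,b_k<I}a_k\le I^{-1/2}s_n+\sum_{k:\,b_k<I}a_k ,$$
so $w_1(n)=o(s_n)$. Choose increasing $n_j\ge2$, without reference to the model, such that for $m=n_j$ and $n=n_{j+1}$
$$s_m+b_m^{1/2}w_1(n)\le2^{-j}s_n .$$
With these $m$ and $n$ put
$$R_j=\sum_{i>b_m}w_i(n)Z_i,\qquad Q_j=X_m-S_m+T_n-T_m+\sum_{i\le b_m}w_i(n)Z_i .$$
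If $X_k>0$ throughout $[m,n]$, then $0<X_n\le Q_j+R_j$. By (2.2) and (2.5), $\Pr\{|Q_j|>\gamma s_n\}\le K4^{-j}$.

The $R_j$ involve disjoint sets of controls and are therefore independent. Their coefficients are at most $2^{-j}s_n$, and $\operatorname{Var}R_j\sim\gamma^2s_n^2$. By Lindeberg's theorem, $\Pr\{R_j>-\gamma s_n\}\le0.9$ for large $j$. Consequently
$$\Pr\{X_k>0,\ n_j\le k\le n_{2j}\}\le K4^{-j}+(0.9)^j$$
for large $j$, and likewise for $-X_k$.

The sample means of the controls form a reverse martingale, so
$$E\sup_{k\ge m}\hat Z_k^2\le4\gamma^2/b_m. \tag{3.2}$$
The event $\Gamma_m$ occurs if $\sup_{k\ge m}|\hat Z_k|\le c$ and $\sup_{k\ge m}|T_k-T_m|\le\zeta/8$. Hence $\Pr(\Gamma_m^c)\le K(b_m^{-1}+r_m)$. By Lemma 2.1(ii),
$$p_n(\zeta)\le K[(0.9)^j+b_{n_j}^{-1}+r_{n_j}],\qquad n_{2j}\le n<n_{2j+2}.$$
The bracket tends to zero and depends on neither the model nor $\zeta$. ∎

*Comment.* For $a_n=1/n$ and $b_n\sim(\log n)^2(\log\log n)^q$, condition (1.2) requires $q>2$, whereas the exact condition (1.3) is $q>1$. By Theorem 3.1(ii), (1.3) remains necessary even if $M$ is a fixed logistic curve.

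## 4. The best guaranteed exponent.

Define *Model E* by $\theta=\alpha=0$ and $M(x)=xe^{-x^2}$, with controls and test errors that are independent and have the symmetric distribution given by
$$\bar G(z)=\Pr\{Z>z\}=\tfrac12(1+z)^{-2}[\log(e+z)]^{-2},\qquad z\ge0 .$$
This distribution has finite variance.

**THEOREM 4.1.** *In Model E, every process satisfies $\limsup n^\rho p_n(1)=\infty$ for each $\rho>1/5$. If $s_n=n^{o(1)}$, this holds for each $\rho>0$.*

**PROOF.** Suppose that $p_n(1)=O(n^{-\rho})$. It suffices to consider $0<\rho<1$.

*Step 1: the gains must be small.* If $|X_k|\le1$ and $|X_{k+1}|\le1$, then $|\varepsilon_k+\hat Z_k|\le1+2/a_k$. Given the controls, the latter events are independent. By symmetry each fails with probability at least $\bar G(1+2/a_k)$. Thus
$$1-p_n(1)\le\exp\Big\{-\sum_{k\ge n}\bar G(1+2/a_k)\Big\}. \tag{4.1}$$
The sum is therefore $O(n^{-\rho})$, and $a_k\to0$. For large $k$, either $a_k\le1/k$ or $a_k^2\le K(\log k)^2\bar G(1+2/a_k)$. Hence $\sum_{n\le k<2n}a_k^2=O(n^{-\rho}\log^2n)$. Summing over dyadic blocks, with the Schwarz inequality for the second assertion,
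$$\sum a_k^2<\infty,\qquad t_n=O(n^{u_0}\log n),\quad\text{where } u_0=(1-\rho)/2 .$$

Let $\nu_0=\limsup\,(\log s_n)/\log n$, so that $0\le\nu_0\le u_0$. Fix $\eta>0$ and put
$$u=u_0+\eta,\qquad\nu=\nu_0+\eta,\qquad x=n^u,\qquad N=\lfloor n^{u/\nu}\rfloor\ge n .$$
For large $n$,
$$t_n\le x,\qquad3\gamma s_N\le x,\qquad t_NM(x)\le x/2. \tag{4.2}$$

*Step 2: one large control can keep $S_k$ large from step $n$ to step $N$.* For $w_i(n)>0$ let $q_i=\bar G(4x/w_i(n))$, let $q=\sum q_i$, and define
$$A_i=\{w_i(n)Z_i>4x\}\cap\{\max_{k\le N}|S_k-w_i(k)Z_i|\le x\}.$$
Since $w_i(k)$ is non-decreasing in $k$, on $A_i$ we have $S_k>3x$ for $n\le k\le N$.

The two events defining $A_i$ are independent, so (2.3) and (4.2) give $\Pr(A_i)\ge7q_i/9$. Also $\Pr(A_i\cap A_l)\le q_iq_l$ for $i\ne l$, and Chebyshev's inequality gives $q\le\gamma^2s_n^2/(16x^2)\le1/144$. By Bonferroni's inequality, $\Pr(\bigcup A_i)\ge q/2$.

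The indices with $w_i(n)<s_n^2/(2t_n)$ contribute at most $s_n^2/2$ to $\sum w_i(n)^2$. For the remaining indices, $4\le4x/w_i(n)\le8x^2/s_2^2$. It follows that
$$q\ge Ks_n^2/(x\log x)^2 .$$

*Step 3: the process is then far from $\theta$ at step $N$.* The event $\{|X_1|+\sup_k|T_k|\le x/2\}$ is independent of the controls, and has probability at least $\frac12$ for large $n$. On its intersection with $\bigcup A_i$ we have $X_k\ge x$ for $n\le k\le N$. Indeed $M\le1$, and $M$ decreases on $[1,\infty)$, so induction in (2.1) gives
$$X_k\ge3x-x/2-t_n-t_NM(x)\ge x .$$
Therefore $p_N(1)\ge Ks_n^2/(x\log x)^2$ for all large $n$.

On the other hand $p_N(1)=O(n^{-\rho u/\nu})$. Taking logarithms and upper limits gives $\rho u/\nu\le2(u-\nu_0)$. Letting $\eta\to0$,
$$\rho\le2\nu_0(1-\nu_0/u_0)\le u_0/2=(1-\rho)/4. \tag{4.3}$$
Thus $\rho\le1/5$. If $s_n=n^{o(1)}$, then $\nu_0=0$, and (4.3) contradicts $\rho>0$. ∎

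Equality throughout (4.3) requires $u_0=2/5$ and $\nu_0=1/5$. The next process has these growth exponents.

*Process* III. Let $a_n=n^{-3/5}$. For $j=0,1,\cdots$, call the steps $2^j\le n<2^{j+1}$ stage $j$. Divide stage $j$ into $j+1$ runs of consecutive steps whose lengths differ by at most one. At the start of each run take $\lceil2^{2j/5}\rceil$ new controls, and use their mean as $\hat Z_n$ throughout the run. Then $b_n=O(n^{2/5}\log n)$.

**THEOREM 4.2.** *For Process* III, *$p_n(\zeta)=O(n^{-\rho})$ in every model, for every $\zeta>0$ and $\rho<1/5$. Consequently the largest guaranteed exponent of any process is $1/5$.*

The proof rests on two lemmas. The first will also be used for Process II.

**LEMMA 4.1.** *Let $a_n=O(n^{-\Psi})$ with $\Psi>\frac12$, and let $\kappa>0$. Suppose that in every model, for all sufficiently large powers of two $m\le n$ and all $x>0$,*
$$E\max_{m\le k<2m}\hat Z_k^2\le Km^{-2\kappa}, \tag{4.4}$$
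$$\Pr\{x+S_k-S_m>0,\ m\le k\le n\mid\mathscr F_m\}\le K(1+|U_m|+x/s_m)(m/n)^\kappa, \tag{4.5}$$
*where $U_m$ is a function of the controls taken before step $m$ and $\sup EU_m^2<\infty$. Then in every model*
$$p_n(\zeta)=O(n^{-\min(\kappa,\,2\Psi-1)}\log^5n).$$
*If the test errors are independent and identically normally distributed, then $p_n(\zeta)=O(n^{-\kappa}\log n)$.*

**LEMMA 4.2.** *Process* III *satisfies* (4.4) *and* (4.5), *with $U_m=0$, for every $\kappa\in(0,1/5)$.*

**PROOF OF LEMMA 4.1.** We may take $\zeta\le1$. Put
$$\Delta_j=\max_{2^j\le k\le2^{j+1}}|T_k-T_{2^j}|,\qquad C_j'=\{\max_{2^j\le k<2^{j+1}}|\hat Z_k|>c\},\qquad C_j''=\{\Delta_j>j^{-2}\},$$
and $C_j=C_j'\cup C_j''$. For $m=2^j$ let $\Phi_j=1+|U_m|+(|X_m|+1)/s_m$. By (2.5), $E\Phi_j^2$ is bounded. Hence (4.4) and the Schwarz inequality give
$$E(\Phi_j;C_{j-1}')\le K2^{-\kappa j}. \tag{4.6}$$

By Lemma 2.1(i), for large $j$ we have $\Phi_j\le\Phi_j^*+K\Delta_{j-1}$, where
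$$\Phi_j^*=1+|U_m|+s_m^{-1}\Big(|X_{n_0}|+2+2\max_{k\le m}|S_k|+2\max_{k\le m/2}|T_k|\Big)$$
is $\mathscr G_{m/2}$-measurable and has bounded expectation. On $C_{j-1}''$ we have $1\le j^4\Delta_{j-1}^2$ and $\Delta_{j-1}\le j^2\Delta_{j-1}^2$. Conditioning on $\mathscr G_{m/2}$ and using (2.2),
$$E(\Phi_j;C_{j-1}'')\le Kj^4r_{m/2}\le Kj^42^{-(2\Psi-1)j}. \tag{4.7}$$
Since $\Phi_j\ge1$, (4.6) and (4.7) also bound the probabilities of these events.

Fix $j_0$ so large that the preceding bounds, (4.5) and Lemma 2.1 apply from $2^{j_0}$ on, and that $\sum_{j\ge j_0}j^{-2}\le\zeta/8$. Let $n=2^J$ with $J\ge j_0$. Suppose that $\sup_{k\ge n}X_k>\zeta$ and that no $C_l$ with $l\ge J$ occurs. Let $j\in[j_0,J]$ be least such that no $C_l$ with $l\ge j$ occurs, and put $m=2^j$.

Then $\Gamma_m$ occurs, and $|T_k-T_m|\le1$ for $k\ge m$. By Lemma 2.1(ii), $X_k>0$ on $[m,n]$. It follows from (2.1) that
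$$|X_m|+1+S_k-S_m>0,\qquad m\le k\le n .$$
Moreover either $j=j_0$, or the $\mathscr F_m$-measurable event $C_{j-1}$ occurs. The new controls are independent of $\mathscr F_m$, so (4.5) may be applied with $x=|X_m|+1$. This gives
$$\Pr\{\sup_{k\ge n}X_k>\zeta\}\le\sum_{l\ge J}\Pr(C_l)+K2^{-\kappa J}+K\sum_{j=j_0+1}^J2^{-\kappa(J-j)}E(\Phi_j;C_{j-1}).$$
By (4.6) and (4.7) the right side is $O(J^52^{-J\min(\kappa,2\Psi-1)})$. The same argument in the reflected model handles $-X_k$. Since $p_n$ is non-increasing, the bound extends to all $n$.

For normal test errors, $\Pr(C_j'')\le4\exp\{-j^{-4}/(2\sigma^2r_{2^j})\}$. The Schwarz inequality then replaces (4.7) by $K2^{-\kappa j}$, which proves the last assertion. ∎

**PROOF OF LEMMA 4.2.** For $m=2^j$, the left side of (4.4) is at most $(j+1)\gamma^22^{-2j/5}$, as required. For (4.5) we use the overshoot method; compare Denisov, Sakhanenko and Wachtel [4].

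Let $g_j=2^{j/5}j^{-1/2}$. The increments $\xi_{j0},\cdots,\xi_{jj}$ of $S$ over the runs of stage $j$ are independent and have variances of order $g_j^2/j$. Thus $s_{2^j}$ is of order $g_j$. The squares of standardized sample means of the controls are uniformly integrable, so for each $\delta>0$
$$\sum_lE(\xi_{jl}^2;|\xi_{jl}|>\delta g_j)=o(g_j^2).$$
This estimate and Lindeberg's theorem give, for large $j$,
$$E\max_l|\xi_{jl}|=\delta_jg_j\ \text{ with }\delta_j\to0,\qquad E(S_{2^j}-S_{2^{j-1}})^+\ge Kg_j. \tag{4.8}$$

Let $m=2^i$ and $H_k=x+S_k-S_m$, $k\ge m$. This sequence is independent of $\mathscr F_m$. Let $\tau$ be the first $k>m$ at which a run starts and $H_k\le0$. For $j\ge i$ put $P_j=\Pr\{\tau>2^j\}$ and $h_j=E(H_{2^j};\tau>2^j)$, so that $h_i=x$. Observed at the starts of runs, $H_k$ is a martingale. Optional stopping and (4.8) give
$$h_{j+1}-h_j=E(-H_\tau;\,2^j<\tau\le2^{j+1})\le P_j\delta_jg_j .$$
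Both $H_{2^j}^+$ and the indicator of $\{\tau>2^j\}$ are non-decreasing functions of the controls. By the inequalities of Harris and Jensen, for $j>i$,
$$h_j\ge P_jEH_{2^j}^+\ge P_jE(S_{2^j}-S_{2^{j-1}})^+\ge KP_jg_j .$$
Thus $h_{i+1}\le x+Kg_i$, and $h_{j+1}\le(1+K\delta_j)h_j$ for $j>i$. Given $\eta>0$, it follows for large $i$ and $J>i$ that
$$P_J\le K(x+g_i)2^{\eta(J-i)}/g_J=K(1+x/g_i)(J/i)^{1/2}2^{-(1/5-\eta)(J-i)}.$$
Since $J/i\le1+J-i$, choosing $\eta<1/5-\kappa$ proves (4.5). ∎

**PROOF OF THEOREM 4.2.** Apply the two lemmas with $2\Psi-1=1/5$ and $\kappa$ arbitrarily close to $1/5$. Theorem 4.1 shows that no process has a larger exponent. ∎

## 5. The guaranteed exponent of Process II.

For $\mu,\nu>0$ and a Brownian motion $B$, consider
$$dU(y)=-\mu U(y)\,dy+(2\mu)^{1/2}dB(y),\qquad dV(y)=[U(y)-\nu V(y)]\,dy. \tag{5.1}$$
In the stationary solution, the correlation of $V$ at lag $y\ge0$ is
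$$R(y)=\frac{\mu e^{-\nu y}-\nu e^{-\mu y}}{\mu-\nu}=\Pr\{e_1/\mu+e_2/\nu>y\}, \tag{5.2}$$
where $e_1,e_2$ are independent standard exponential variables. The last expression also covers $\mu=\nu$. For the stationary solution define the persistence exponent
$$\chi(\mu,\nu)=-\lim_{y\to\infty}y^{-1}\log\Pr\{V>0\text{ on }[0,y]\}.$$

Slepian's inequality [16] states that the probability that a centered Gaussian process stays above a given boundary does not decrease when its correlations increase, the variances being fixed. Since $R>0$, the probability above is supermultiplicative in $y$, and the limit exists. Replacing $V>0$ by $V\ge0$ changes nothing. Indeed, given $V(\cdot)-V(0)R(\cdot)$, the minimum of $V$ is strictly increasing in the independent normal variable $V(0)$, and so has no atom.

**THEOREM 5.1.** *Consider Process* II *with $a_n\sim K_0n^{-\Psi}$ and $b_n\sim K_5n^\lambda$, where $\frac12<\Psi\le1$ and $K_0,K_5,\lambda>0$. Put $\mu=\lambda/2$ and $\nu=1-\Psi-\lambda/2$.*

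(i) *If $\lambda\ge2-2\Psi$, the guaranteed exponent is zero.*

(ii) *If $\lambda<2-2\Psi$, the guaranteed exponent is $\min\{\chi(\mu,\nu),\,2\Psi-1\}$, which is positive.*

(iii) *If $\lambda<2-2\Psi$, $M(x)=xe^{-x^2}$, and the controls and test errors are independent standard normal variables, then $p_n(1)=n^{-\chi(\mu,\nu)+o(1)}$ and $E(X_n-\theta)^2\to\infty$.*

Three lemmas are needed. For $z=(u,v)$ write $|z|=|u|+|v|$ and $\phi(z)=1+|z|$, and let $E_z$ refer to (5.1) started at $z$.

**LEMMA 5.1.** (i) *$\chi$ is symmetric, homogeneous of degree one, and non-decreasing in each argument, and $\chi(\mu,\nu)\le\min(\mu,\nu)$.*

(ii) *If $0<\kappa<\chi(\mu,\nu)$, then for all $z$ and all $y\ge0$,*
$$E_z\{\phi(U(y),V(y));\,V\ge0\text{ on }[0,y]\}\le K\phi(z)e^{-\kappa y}.$$

(iii) *$\chi(1,3)=\frac12$. In particular $\chi$ is positive.*

**LEMMA 5.2.** *In the setting of Theorem* 5.1 *with $\nu>0$,* (4.4) *and* (4.5) *hold for $0<\kappa<\chi(\mu,\nu)$.*

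**LEMMA 5.3.** *In the same setting let $\kappa>\chi(\mu,\nu)$. In Model E, and in the normal model of Theorem* 5.1(iii), *there is $\delta>0$ such that $\Pr\{X_n>\delta n^\nu\}\ge Kn^{-\kappa}$ for large $n$.*

**PROOF OF LEMMA 5.1.** (i) The first three properties follow from (5.2) and Slepian's inequality. Also $R(y)\ge e^{-\mu y}$. A centered stationary Gaussian process with correlation $e^{-\mu y}$ stays positive on $[0,y]$ with probability $\pi^{-1}\arcsin e^{-\mu y}$ [16]. Hence $\chi\le\mu$, and by symmetry $\chi\le\nu$.

(ii) Since $\kappa<\min(\mu,\nu)$, the mean of the solution at time $y$ has norm at most $K|z|e^{-\kappa y}$. Its covariance matrix $\Sigma_y$ increases to the stationary covariance $\Sigma_\infty$, and $\Sigma_1$ is non-singular. Put $y_0=1+\kappa^{-1}\log\phi(z)$. For $y\le y_0$ the assertion follows from $E_z\phi(U(y),V(y))\le K+K|z|e^{-\kappa y}$.

At time $y_0$ the mean is bounded uniformly in $z$, and $\Sigma_1\le\Sigma_{y_0}\le\Sigma_\infty$. The law at that time therefore has a density $f$ with respect to the stationary law which satisfies $f(z')\le Ke^{K|z'|}$. All stationary moments of $f$ and $\phi$ are thus bounded uniformly in $z$. For $y>y_0$ and any $\eta\in(0,1)$, the Markov property and Hölder's inequality bound the required expectation by
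$$K\,[\Pr\{V\ge0\text{ on }[0,y-y_0]\}]^{1-\eta},$$
where $V$ is now stationary. If $(1-\eta)\chi>\kappa$, this is at most $Ke^{-\kappa(y-y_0)}\le K\phi(z)e^{-\kappa y}$.

(iii) Let $A(t)=\int_0^tB(s)\,ds$. The pair $U(y)=e^{-y/2}B(e^y)$, $V(y)=e^{-3y/2}A(e^y)$ has the law of the stationary solution for $(\mu,\nu)=(\frac12,\frac32)$. It is known that $\Pr\{A>-1\text{ on }[0,e^y]\}$ is of exact order $e^{-y/4}$ (Goldman [7], Sinai [15]; see [1], Section 3.2).

By Slepian's inequality this probability is at least $K\Pr\{V>0\text{ on }[0,y]\}$, so $\chi(\frac12,\frac32)\ge\frac14$. By (ii), with starting point $(U(0),V(0)+1)$, it is at most $Ke^{-\kappa y}$ for each $\kappa<\chi(\frac12,\frac32)$. Hence $\chi(\frac12,\frac32)=\frac14$, and (i) gives the assertions. ∎

**PROOF OF LEMMA 5.2.** Inequality (4.4) follows from (3.2), since $\kappa<\mu$. Put
$$d_n=\gamma K_0K_5^{-1/2}n^\nu,\qquad U_n=\gamma^{-1}b_{n-1}^{-1/2}\sum_{i\le b_{n-1}}Z_i .$$
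Then $EU_n^2=1$, and by (3.1) $s_n$ is of order $d_n$. For given $m$ and real $x$ define
$$z_k=\big(U_k,\ (x+S_k-S_m)/d_k\big),\qquad k\ge m .$$
The vector $z_k$ is a non-random linear function of $z_m=(u,v)$, plus a centered term involving only controls that are independent of $\mathscr F_m$.

Take $k=\lfloor me^y\rfloor$, with $y$ in a bounded interval, and let $m\to\infty$. Note that $1-\Psi-\lambda=\nu-\mu$. By Donsker's theorem and convergence of Riemann sums, the path $z_k$ started at $(u,v)$ converges weakly, in the uniform topology, to
$$U(y)=e^{-\mu y}[u+B(e^{2\mu y}-1)],\qquad V(y)=e^{-\nu y}\Big[v+\int_0^ye^{\nu s}U(s)\,ds\Big]. \tag{5.3}$$
This has the law of the solution of (5.1) started at $(u,v)$. The linear maps converge uniformly, and the centered terms have bounded second moments.

We claim that there is a power of two $L\ge2$ such that, for all large $m$ and all values of $z_m$,
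$$E\{\phi(z_{Lm});\ x+S_k-S_m>0,\ m\le k\le Lm\mid\mathscr F_m\}\le L^{-\kappa}\phi(z_m). \tag{5.4}$$
Apply Lemma 5.1(ii) with an exponent between $\kappa$ and $\chi$. Choose $L$ so large that, at $y=\log L$, its bound is at most $\frac12L^{-\kappa}\phi(z)$ and the linear map in (5.3) has norm less than $\frac12L^{-\kappa}$.

For large $m$ the left side of (5.4) is then at most $K+\frac12L^{-\kappa}|z_m|$. This proves (5.4) outside a fixed bounded set. If it failed inside that set for arbitrarily large $m$, we could pass to a subsequence along which the starting points converge to some $z$. The condition $\min V\ge0$ is closed, and $\phi(z_{Lm})$ is uniformly integrable. By weak convergence, the upper limit of the left side would be at most $\frac12L^{-\kappa}\phi(z)$, a contradiction.

Applying (5.4) successively at $m,Lm,L^2m,\cdots$, and using $\phi\ge1$, gives (4.5). ∎

**PROOF OF LEMMA 5.3.** The vectors $(U_m,S_m/d_m)$ have bounded second moments. Let $m\to\infty$ through powers of two, and apply (5.3) starting from $m2^{-h}$. Every limit law of these vectors is then the law, at time $h\log2$, of a solution of (5.1) whose initial second moment is bounded independently of $h$. Letting $h\to\infty$ identifies it as the stationary law. Therefore $S_k/d_k$, $k=\lfloor me^y\rfloor$, converges weakly to the stationary process $V$ on bounded intervals.

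Since $\kappa>\chi$, there are a power of two $L\ge2$ and a $\delta>0$ with $\Pr\{V>\delta\text{ on }[0,\log L]\}>L^{-\kappa}$. Hence, for all $i$ from some $i_0$ on,
$$\Pr\{S_k>\delta d_k,\ L^i\le k\le L^{i+1}\}\ge L^{-\kappa}.$$
Take $m=L^{i_0}$ so large that also $\delta d_m\ge1$. These events are increasing in the controls, so Harris's inequality gives
$$\Pr\{S_k>\delta d_k,\ m\le k\le n\}\ge Kn^{-\kappa}. \tag{5.5}$$

Let $\ell=|X_1|+t_m+\sum_{k\ge m}a_kM(\delta d_k)$, which is finite. The event $\{\inf_{k\ge2}T_k\ge\ell\}$ is independent of the controls. It has positive probability because $\varepsilon_1$ is unbounded above. On its intersection with the event in (5.5), induction in (2.1) gives $X_k\ge S_k>\delta d_k$ for $m\le k\le n$. The lemma follows on rescaling $\delta$. ∎

**PROOF OF THEOREM 5.1.** In case (i), (3.1) gives $s_n^2=O(\log n)$, and Theorem 4.1 applies.

In case (ii), Lemmas 4.1 and 5.2 show that the guaranteed exponent is at least $\min(\chi,2\Psi-1)$. In Model E, Lemma 5.3 gives $p_n(1)\ge n^{-\chi+o(1)}$, and (4.1) gives $p_n(1)\ge Kn^{1-2\Psi}(\log n)^{-2}$. So the exponent is no larger.

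In case (iii), the estimate of $p_n(1)$ follows from Lemmas 5.2 and 5.3 and the last assertion of Lemma 4.1. Lemma 5.3 also gives $EX_n^2\ge n^{2\nu-\chi+o(1)}$, which tends to infinity because $\chi\le\nu$. ∎

## 6. Optimal design.

For asymptotic variance, Hamilton found $\lambda=1$ to be best. For the guaranteed exponent, the number of controls should instead be proportional to the accumulated gain $t_n$.

**THEOREM 6.1.** *Consider Process* II *with the sequences of Theorem* 5.1.

(i) *For fixed $\Psi<1$, the function $\chi(\lambda/2,\,1-\Psi-\lambda/2)$ is symmetric about $\lambda=1-\Psi$ and strictly increasing on $0<\lambda\le1-\Psi$. Thus $\lambda=1-\Psi$ maximizes the guaranteed exponent.*

(ii) *The maximum of the guaranteed exponent over $\Psi$ and $\lambda$ is $\chi_0/(4+\chi_0)$, where $\chi_0=\chi(1,1)$, and*
$$1/15<\chi_0/(4+\chi_0)\le1/9 .$$

**PROOF.** First let $\mu,\nu=(1+h^2)^{1/2}\pm h$ with $h>0$, so that $\mu\nu=1$. The density of $e_1/\mu+e_2/\nu$ is
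$$f_h(y)=h^{-1}\exp\{-y(1+h^2)^{1/2}\}\sinh hy,$$
and
$$\frac{\partial}{\partial h}\log f_h(y)=y\coth hy-h^{-1}-hy(1+h^2)^{-1/2}.$$
As a function of $y$ this is convex, starts at zero with negative slope, and is eventually positive. It therefore changes sign once, from negative to positive. Since $\partial f_h/\partial h$ has integral zero, its tail integrals are non-negative. By (5.2), $R(y)$ is non-decreasing in $h$, and by continuity this extends to $h=0$.

Slepian's inequality and homogeneity now show that
$$\chi(\mu,\nu)/(\mu\nu)^{1/2}\ \text{ is non-increasing in }\max(\mu/\nu,\ \nu/\mu). \tag{6.1}$$
With $\mu+\nu=1-\Psi$ fixed, $(\mu\nu)^{1/2}$ increases strictly as $\mu$ and $\nu$ approach each other. Together with the symmetry and positivity of $\chi$, this proves (i).

At $\lambda=1-\Psi$ the guaranteed exponent is $\min\{\chi_0(1-\Psi)/2,\ 2\Psi-1\}$. Its maximum is $\chi_0/(4+\chi_0)$, attained at $1-\Psi=2/(4+\chi_0)$. By (6.1) and Lemma 5.1,
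$$(2\sqrt3)^{-1}=\chi(1,3)/\sqrt3\le\chi_0\le\chi(1,3)=\tfrac12 .$$
Since $1+8\sqrt3<15$, the bounds in (ii) follow. ∎

Table 1 compares the processes when all use the same gains. The entries $1/20$ come from $\chi(1,3)=\frac12$.

**TABLE 1.** *Comparison at $a_n=n^{-3/5}$. Every process listed converges almost surely in every model.*

| Target used at step $n$ | Order of $b_n$ | Mean-square consistent in every model | Guaranteed exponent |
|---|---|---|---|
| $\alpha$ itself | none needed | yes | $0$ |
| Process I | $n$ | yes | $0$ |
| Process II | $n$ | yes | $0$ |
| Process II | $n^{3/5}$ | no | $1/20$ |
| Process II | $n^{2/5}$ | no | $\chi_0/5$, between $0.057$ and $0.1$ |
| Process II | $n^{1/5}$ | no | $1/20$ |
| Process III | $n^{2/5}\log n$ | no | $1/5$ |

The conflict between the last two columns cannot be removed within the family (1.1). By Theorem 3.1, no process satisfying A 1 both has a guaranteed rate and converges in mean square in every model.

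## REFERENCES

[1] AURZADA, F. and SIMON, T. (2015). Persistence probabilities and exponents. *Lévy Matters V*, Lecture Notes in Math. **2149**. Springer. arXiv:1203.6554.

[2] BLUM, J. R. (1954). Approximation methods which converge with probability one. *Ann. Math. Statist.* **25** 382–386.

[3] CHEN, H.-F. (2002). *Stochastic Approximation and Its Applications*. Kluwer.

[4] DENISOV, D., SAKHANENKO, A. and WACHTEL, V. (2018). First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.* **46** 3313–3350.

[5] DVORETZKY, A. (1956). On stochastic approximation. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 39–55.

[6] GELFAND, S. B. and MITTER, S. K. (1991). Recursive stochastic algorithms for global optimization in $R^d$. *SIAM J. Control Optim.* **29** 999–1018.

[7] GOLDMAN, M. (1971). On the first passage of the integrated Wiener process. *Ann. Math. Statist.* **42** 2150–2155.

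[8] HAMILTON, M. A. (1972). The stochastic approximation approach to a discrimination problem. *Ann. Math. Statist.* **43** 1096–1109.

[9] KAMAL, S. (2010). On the convergence, lock-in probability and sample complexity of stochastic approximation. arXiv:1007.4684.

[10] KARANDIKAR, R. L. and VIDYASAGAR, M. (2024). Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. *J. Optim. Theory Appl.* **203**.

[11] KUSHNER, H. J. and CLARK, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

[12] LI, J., LUO, Y. and ZHANG, X. (2026). Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833.

[13] NEWMAN, C. M. and WRIGHT, A. L. (1981). An invariance principle for certain dependent sequences. *Ann. Probab.* **9** 671–675.

[14] ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

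[15] SINAI, YA. G. (1992). Distribution of some functionals of the integral of a random walk. *Theoret. and Math. Phys.* **90** 219–241.

[16] SLEPIAN, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.

[17] VENTER, J. H. (1966). On Dvoretzky stochastic approximation theorems. *Ann. Math. Statist.* **37** 1534–1544.
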